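# The Price of a Plan C: Approximation Thresholds for k-Adaptable Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study k-adaptable maximization with nonnegative profits, continuous budgeted uncertainty and fixed k. Here k solutions are prepared in advance, and the best of them is used once the profits are known. Chassein showed that the problem with two solutions is polynomially solvable on every matroid. We determine how far this result extends to more solutions and to two classic intersections of matroids. For three solutions on a matroid, we give a 4/5-approximation and prove that no larger constant ratio is possible unless P = NP, even for forests. For bipartite matchings and for branchings, the corresponding threshold is exactly 1/k for every k ≥ 2. Matroids do not show this decay. For every k ≥ 4 their threshold lies between 1/5 and 4/5.

**Keywords** Robust Optimization; k-Adaptability; Matroids; Budgeted Uncertainty; Hardness of Approximation

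## 1 Introduction and Motivation

Buchheim and Kurtz [4] proposed to hedge against an uncertain objective by preparing k solutions of a combinatorial problem, which we call *plans*. Chassein [5] (see also [6]) studies this concept for continuous budgeted uncertainty. He decomposes the problem into polynomially many subproblems for fixed k and solves these for k = 2 on any matroid. He also proves that the knapsack problem with two plans admits no approximation at all unless P = NP. Thus maximization problems can lie at either extreme. It is natural to ask what remains of the matroid result if a third plan or a second matroid is added.

To our knowledge, later work does not answer this question. Tan and Gao [19] reduce the number of subproblems to $O(n^k)$, but treat them by integer programming for general k. The guarantees of Kurtz [13] concern minimization with k growing with the dimension. The hardness results of Goerigk, Kurtz and Poss [11] use a discrete budget, for which two spanning trees are already hard.

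The table lists our results. In all of them k is fixed and profits are nonnegative in every scenario. As in the knapsack reduction of [5], our hard instances use a budget that grows with the instance.

| Problem | Plans | Ratio achieved | Ratio excluded unless P = NP |
|---|---|---|---|
| Matroid | $k=2$ | $1$ (see [5]) | |
| Matroid | $k=3$ | $4/5$ | $4/5+\varepsilon$ |
| Matroid | $k\ge 4$ | $1/5$ | $4/5+\varepsilon$ |
| Bipartite matching, branching | $k\ge 2$ | $1/k$ | $1/k+\varepsilon$ |

Two other lines of work are related. Baier, Köhler and Skutella [1] approximate k-splittable flows by giving all paths the same weight, and they derive hardness from disjoint paths. We use both ideas for matchings and branchings. Further, our subproblems resemble the matroid Santa Claus problem, for which Bamas et al. [2] give an $(8+\varepsilon)$-approximation. Their result asks for one common target for all elements. Our subproblems have different targets and reward partial coverage, so we need another method.

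### 1.1 Structure of this Paper

Section 2 recalls the decomposition into subproblems and shows how it can be used for approximation. The lower bounds are proved in Section 3, and the algorithms are given in Section 4. Section 5 lists open questions. Two longer proofs are deferred to the appendix.

### 1.2 The Concept of k-adaptable Maximization

Let $\mathcal X\subseteq\{0,1\}^E$ with $|E|=n$. We identify sets with their incidence vectors. For rational vectors $0\le d\le p$ and $\Gamma\in\mathbb N$, define
$$\mathcal U=\Big\{\tilde p:\ \tilde p_e=p_e-\delta_ed_e,\ \delta\in[0,1]^E,\ \sum_e\delta_e\le\Gamma\Big\}.$$
Writing $X=(x^1,\dots,x^k)$, we consider
$$\mathrm{OPT}=\max_{X\in\mathcal X^k}\mathrm{val}(X),\qquad \mathrm{val}(X)=\min_{\tilde p\in\mathcal U}\max_{j\in[k]}\tilde p^Tx^j. \tag{k-adapt}$$
The value of a given $X$ is computed by a linear program. An approximation algorithm with ratio $r$ finds $X$ with $\mathrm{val}(X)\ge r\cdot\mathrm{OPT}$ in polynomial time. Matroids are given by independence oracles, and graphs may have parallel edges.

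## 2 General Reformulation

For $y\ge0$ let $\Phi(y)=\min_{\tilde p\in\mathcal U}\tilde p^Ty$. This function is nonnegative, monotone and positively homogeneous. For weights $\beta\in\mathbb R^k_+$ we write $X\beta=\sum_j\beta_jx^j$, $\beta(S)=\sum_{j\in S}\beta_j$ and $|\beta|=\beta([k])$. Let $\Delta=\{\alpha\ge 0:|\alpha|=1\}$. The minimax theorem gives
$$\mathrm{val}(X)=\max_{\alpha\in\Delta}\Phi(X\alpha). \tag{1}$$
Linear programming duality gives
$$\Phi(y)=\max_{\theta\ge0}\Big(-\Gamma\theta+\sum_e\varphi^\theta_e(y_e)\Big),\qquad \varphi_e^\theta(t)=(p_e-d_e)t+\min(d_et,\theta). \tag{2}$$
Each $\varphi_e^\theta$ is concave and nondecreasing, and vanishes at $0$. If $d=p$ and $\Gamma\le n$, then $\Phi(y)$ is simply the sum of the $n-\Gamma$ smallest values $p_ey_e$.

For fixed $\alpha$ and $\theta$ we obtain the subproblem
$$H(\alpha,\theta)=\max_{X\in\mathcal X^k}\sum_e\varphi_e^\theta\big((X\alpha)_e\big).$$
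The next lemma is the maximization form of the decomposition in [5, 19].

**Lemma 2.1.** *For fixed k, one can compute in polynomial time a set $\mathcal C\subseteq\Delta\times\mathbb R_+$ of pairs with $\alpha_1\ge\dots\ge\alpha_k$ such that $\mathrm{OPT}=\max_{(\alpha,\theta)\in\mathcal C}(H(\alpha,\theta)-\Gamma\theta)$.*

*Proof.* The hyperplanes $\theta=d_e\alpha(S)$, for $e\in E$ and $S\subseteq[k]$, cut $\Delta\times\mathbb R_+$ into pointed polyhedra with $O(n^k)$ vertices in total. For fixed $X$, the objective obtained from (1) and (2) is bounded above and affine on each polyhedron. Hence it is maximized at a vertex. Permuting the plans sorts $\alpha$. □

Because of the term $-\Gamma\theta$, approximating $H$ does not help, as the knapsack example of [5] shows. We therefore reach the full value $H$ with enlarged weights.

**Lemma 2.2.** *Suppose that for every $(\alpha,\theta)\in\mathcal C$ one can compute in polynomial time $X\in\mathcal X^k$ and $\beta\ge0$ with $0<|\beta|\le\rho$ and*
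$$\sum_e\varphi_e^\theta\big((X\beta)_e\big)\ge H(\alpha,\theta).$$
*Then (k-adapt) has a $1/\rho$-approximation algorithm.*

*Proof.* Return the best of the computed tuples. For an optimal pair $(\alpha,\theta)$, equation (2) gives $\Phi(X\beta)\ge\mathrm{OPT}$. By (1), $\mathrm{val}(X)\ge\Phi(X\beta)/|\beta|\ge\mathrm{OPT}/\rho$. □

## 3 Complexity Results for Problem (k-adapt)

### 3.1 The Maximum Forest Problem

We reduce from the Hamiltonian cycle problem in cubic graphs, which is NP-complete [10]. Its connection to matchings whose removal leaves a forest also appears in [16].

**Theorem 3.1.** *Let $k\ge3$ and $\varepsilon>0$ be fixed. Unless P = NP, problem (k-adapt) has no $(4/5+\varepsilon)$-approximation algorithm for graphic matroids, even if $d=p$.*

*Proof.* Let $G=(V,E_0)$ be a cubic graph with $m$ vertices, and let $st\in E_0$. Fix a rational $\eta$ with $0<\eta\le\varepsilon/k$. We build a graph on $V\cup\{w,w'\}$ whose edges have *demands* $u_e$:

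- The *heavy* edges are the edges of $E_0-st$ and an edge $ws$. They have demand 2.
- The *light* edges are new edges $wv$ for all $v\in V$. They have demand 1.
- There are $k$ parallel edges $ww'$ with demands $2,1,1,\eta,\dots,\eta$.

Set $p_e=d_e=1/u_e$ and $\Gamma=n-1$. Then $\Phi(y)=\min_e y_e/u_e$. By (1), $\mathrm{val}(X)\ge1/W$ holds if and only if $X\beta\ge u$ for some $\beta\ge0$ with $|\beta|\le W$.

First, suppose that $G$ has a Hamiltonian cycle $C$ through $st$. Then $J=E_0\setminus C$ is a perfect matching. Let $F_1$ consist of $C-st$ and the heavy edge $ws$. Put $J$ into both $F_2$ and $F_3$. For each edge of $J$, add the light edge at one end to $F_2$ and the light edge at the other end to $F_3$. Let $F_4,\dots,F_k$ be empty, and finally add the $j$th edge $ww'$ to $F_j$ for all $j$. These forests meet all demands with $\beta=(2,1,1,\eta,\dots,\eta)$. Hence $\mathrm{OPT}\ge1/(4+(k-3)\eta)$.

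Second, suppose that forests $F_1,\dots,F_k$ have value greater than $1/5$. We show that $G$ is Hamiltonian. The forests meet all demands with some $|\beta|<5$. Each forest contains at most one edge $ww'$, and all $k$ such edges are covered. After renumbering, we therefore have $\beta_1\ge2$ and $\beta_2,\beta_3\ge1$. It follows that
$$\beta([k]\setminus\{1,2,3\})<1,\qquad \beta([k]\setminus\{1,2\})<2,\qquad \beta([k]\setminus\{1,3\})<2.$$
So every light edge lies in $F_1\cup F_2\cup F_3$, and every heavy edge lies in $F_1$ or in $F_2\cap F_3$.

Delete $w'$. On the remaining edges we have $2x^1+x^2+x^3\ge u$. The entries of the right side sum to $2\cdot\frac{3m}2+m=4m$. Those of the left side sum to at most $4m$, since a forest has at most $m$ edges. Hence equality holds on every edge, and $F_1$ is a spanning tree without light edges. In particular, the heavy edge $ws$ is its only edge at $w$.

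Let $J\subseteq E_0$ be the set of the $m/2$ heavy edges outside $F_1$. Then $J\subseteq F_2\cap F_3$. If a component of $(V,J)$ had three vertices, two of their light edges would lie in the same forest $F_2$ or $F_3$ and close a cycle. Thus $J$ is a perfect matching. The graph $(V,E_0\setminus J)$ is 2-regular and contains the spanning tree $F_1-ws$ of $V$. It is therefore a Hamiltonian cycle.

Since $(4/5+\varepsilon)/(4+(k-3)\eta)>1/5$, running a $(4/5+\varepsilon)$-approximation for every choice of $st$ decides whether $G$ is Hamiltonian. □

**Remark 3.2.** The constructed graph is connected, so all plans may be extended to spanning trees. Take costs $c_e=\max_fp_f-p_e$ with upward deviations $d_e$. The worst-case cost of the cheapest of $k$ trees is then a constant minus $\mathrm{val}(X)$. Hence, unless P = NP, the exact algorithm of [5] for two minimum spanning trees does not extend to any fixed $k\ge3$.

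### 3.2 The Matching and the Branching Problem

Given a digraph $D$ with distinct terminals $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are arc-disjoint $s_1$–$t_1$ and $s_2$–$t_2$ paths [8]. One copy of such an instance is used in [5] for two shortest paths. We chain $k-1$ copies so that, in a no-instance, every plan is affected.

Take copies $D^1,\dots,D^{k-1}$ of $D$ and new vertices $s,t$. Add the arcs $(s,s_1^i)$ and $(t_1^i,t)$ for all $i$. Add also the *red* arcs $(s,s_2^1)$, $(t_2^{k-1},t)$ and $(t_2^i,s_2^{i+1})$ for $i\le k-2$. Call the result $D'$.

**Lemma 3.3.** *If $D$ is a yes-instance, then $D'$ has $k$ arc-disjoint $s$–$t$ paths of which only the first contains red arcs. If $D$ is a no-instance, then among any $k$ arc-disjoint $s$–$t$ paths, every path contains a red arc.*

*Proof.* In a yes-instance, the red arcs and the $s_2$–$t_2$ paths of all copies form the first path. The $s_1$–$t_1$ paths give the other $k-1$ paths.

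Now consider any $k$ arc-disjoint paths. They use all $k$ arcs leaving $s$. By induction on $i$, they use both arcs entering $D^i$ and both arcs leaving it. A path without red arcs crosses some copy from $s_1$ to $t_1$. The other path through this copy then runs from $s_2$ to $t_2$, so $D$ is a yes-instance. □

**Theorem 3.4.** *Let $k\ge2$ and $\varepsilon>0$ be fixed. Unless P = NP, problem (k-adapt) has no $(1/k+\varepsilon)$-approximation algorithm for bipartite matchings or for branchings, even if $d=p$ and $p$ takes only two values.*

*Proof.* Let $N=|V(D')|-1$. For each of the two problems we form a ground set from the arcs of $D'$ and $k(N-1)$ auxiliary elements, such that:

1. Every feasible set has at most $N$ elements. If it has exactly $N$, it contains an $s$–$t$ path of $D'$.
2. Any $k$ arc-disjoint $s$–$t$ paths can be extended by auxiliary elements to $k$ disjoint feasible sets of size $N$.

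For branchings, add $k$ parallel arcs $(t,v)$ for every $v\ne s,t$. A branching with $N$ arcs is a spanning arborescence rooted at $s$, and its path to $t$ uses no auxiliary arc.

For matchings, take vertices $v^+$ for $v\ne t$ and $v^-$ for $v\ne s$. Represent an arc $(v,v')$ by the edge $v^+v'^-$, and add $k$ parallel edges $v^+v^-$ for every $v\ne s,t$. A matching of size $N$ is perfect, and following it from $s^+$ traces an $s$–$t$ path.

In both cases property 2 is obtained by giving the $j$th path the $j$th auxiliary element of each vertex that it avoids.

Set $p_e=d_e=1$ for red arcs and $p_e=d_e=L$ for all other elements, where $L\ge1$. Set $\Gamma=kN-1<n$. A vector $y=X\beta$ has at most $kN$ nonzero entries, so $\Phi(y)$ is the $kN$th largest value $p_ey_e$.

In a yes-instance, extend the paths of Lemma 3.3 and take $\beta=(L,1,\dots,1)$. All $kN$ covered elements have $p_ey_e\ge L$. Hence $\mathrm{OPT}\ge L/(L+k-1)$.

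In a no-instance, let $\Phi(X\alpha)>0$ with $\alpha\in\Delta$. Then the plans are disjoint and have size $N$. By property 1 and Lemma 3.3, each of them contains a red arc. Thus $\Phi(X\alpha)\le\min_j\alpha_j\le1/k$, and $\mathrm{OPT}\le1/k$.

For a sufficiently large constant $L$, a $(1/k+\varepsilon)$-approximation separates the two cases. □

## 4 Approximating Problem (k-adapt)

Throughout this section we fix $(\alpha,\theta)\in\mathcal C$, write $\varphi_e=\varphi_e^\theta$, and apply Lemma 2.2. For given plans, $S_e\subseteq[k]$ denotes the set of plans containing $e$.

### 4.1 The Matching and the Branching Problem

**Theorem 4.1.** *For fixed k, problem (k-adapt) has a $1/k$-approximation algorithm for bipartite matchings and for branchings.*

*Proof.* Take $\beta=(1,\dots,1)\ge\alpha$. By monotonicity, it suffices to maximize $\sum_e\varphi_e(|S_e|)$. As in shifted optimization [15], replace $e$ by $k$ parallel copies with profits $\varphi_e(i)-\varphi_e(i-1)$ for $i\in[k]$. These profits are nonincreasing in $i$. So the task is to find a most profitable set of copies that splits into $k$ feasible sets.

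By Kőnig's theorem, a bipartite edge set splits into $k$ matchings if and only if all degrees are at most $k$. This gives a minimum cost flow problem. An arc set splits into $k$ branchings if and only if all in-degrees are at most $k$ and it splits into $k$ undirected forests [9]. This gives a weighted matroid intersection problem. □

### 4.2 The Matroid Maximization Problem with Three Plans

A set function is *laminar concave* if it has the form $Z\mapsto\sum_{L\in\mathcal L}f_L(|Z\cap L|)$ for a laminar family $\mathcal L$ and concave functions $f_L$. Such a function can be maximized over the bases of a matroid in polynomial time by valuated matroid intersection ([17]; see [12, Section 4]). We show that the objective of the subproblem becomes laminar concave after raising one value per element.

**Lemma 4.2.** *Let $\alpha=(a,b,c)\in\Delta$ with $a\ge b\ge c$, and let $\beta=(a,\min(a,b+c),c)$. Let $\varphi$ be concave and nondecreasing with $\varphi(0)=0$. Then there is a laminar concave function $g$ with*
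$$\varphi(\alpha(S))\le g(S)\le\varphi(\beta(S))\qquad\text{for all }S\subseteq[3].$$

*Proof.* Define
$$g(S)=\big(\varphi(a+c)-\varphi(b+c)\big)\,|S\cap\{1\}|+\sum_{i=1}^{|S\cap\{1,2\}|}\chi_i+\sum_{i=1}^{|S|}\psi_i,$$
where
$$\psi_1=\varphi(c),\qquad\psi_2=\varphi(a+c)-\varphi(a),\qquad\psi_3=\varphi(1)-\varphi(a+b),$$
$$\chi_1=\varphi(b+c)-\psi_1-\psi_2,\qquad\chi_2=\varphi(a+b)-\varphi(a+c).$$
Concavity gives $\psi_1\ge\psi_2\ge\psi_3$ and
$$\chi_1-\chi_2=\big(\varphi(b+c)-\varphi(c)\big)-\big(\varphi(a+b)-\varphi(a)\big)\ge0.$$
So $g$ is laminar concave.

Substitution shows $g(S)=\varphi(\alpha(S))$ for all $S\ne\{2\}$. Since $\beta\ge\alpha$, the claim holds for these sets. The remaining value is
$$g(\{2\})=\varphi(b+c)+\varphi(a)-\varphi(a+c).$$
By concavity it is at least $\varphi(b)$. By monotonicity it is at most $\min(\varphi(a),\varphi(b+c))=\varphi(\beta_2)$. □

**Theorem 4.3.** *Problem (3-adapt) has a $4/5$-approximation algorithm for every matroid.*

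*Proof.* Apply Lemma 4.2 to each $\varphi_e$ to obtain $g_e$. The function $\sum_eg_e(S_e)$ is laminar concave on $E\times[3]$. Maximize it over the bases of the direct sum of three copies of the matroid. Since $H(\alpha,\theta)$ is attained by bases, the resulting plans satisfy
$$\sum_e\varphi_e(\beta(S_e))\ge\sum_eg_e(S_e)\ge H(\alpha,\theta).$$
We have $1=(a-b)+2b+c\ge4\min(a-b,c)$. Hence $|\beta|=1+\min(a-b,c)\le5/4$. □

### 4.3 The Matroid Maximization Problem with k Plans

We now show that Theorem 3.1 cannot be strengthened to a ratio that tends to zero with $k$. Let $M$ be the matroid and $r$ its rank function.

Assume first that $d=p$. The case $\theta=0$ is trivial. Elements with $d_e=0$ and plans with $\alpha_j=0$ do not contribute to $H$, so we discard them and let $k$ count the remaining plans. With $u_e=\theta/d_e$ we have $\varphi_e(t)=\theta\min(1,t/u_e)$.

Plan $j$ is *large* for $e$ if $\alpha_j\ge u_e/2$, and *small* otherwise. The *level* $\lambda(e)$ is the number of plans that are large for $e$.

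The first step rounds a linear program. It gives half of the required coverage to every element outside an exceptional set $\Pi$, and it leaves $\Pi$ in a triangular position.

**Lemma 4.4.** *In polynomial time one can compute bases $B_1,\dots,B_k$, numbers $t_e\in[0,1]$ with $\theta\sum_et_e\ge H(\alpha,\theta)$, and a linearly ordered set $(\Pi,\prec)$ of elements with indices $j(e)$, such that:*

*(a) $\alpha(S_e)\ge t_eu_e/2$ for all $e\notin\Pi$.*

*(b) $\lambda(e)\ge1$ and $e\in B_{j(e)}$ for all $e\in\Pi$.*

*(c) If $f\prec e$ and $\lambda(f)=\lambda(e)$, then $f$ is spanned by $B_{j(e)}\setminus\{e'\in\Pi: j(e')=j(e),\ e'\succeq e\}$.*

The second step moves the exceptional elements into plans of large weight. Here it is essential that all plans use the same matroid.

Call a pair $(e,j)$ with $e\in B_j$ a *token*, and regard the tokens of $e$ as parallel copies of $e$. The tokens $(e,j(e))$ with $e\in\Pi$ are *special* and have *deadline* $\lambda(e)$. Every other token $(e,j)$ has deadline $j$.

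**Lemma 4.5.** *The tokens can be partitioned in polynomial time into independent sets $I_1,\dots,I_k$ such that each token with deadline $i$ lies in some $I_m$ with $m\le2i$.*

Both lemmas are proved in the appendix.

**Theorem 4.6.** *For every fixed k and every matroid, problem (k-adapt) has a $1/5$-approximation algorithm. If $d=p$, the ratio improves to $1/4$.*

*Proof.* Let $d=p$. Use the plans $I_1,\dots,I_k$ with weights $\beta_m=2\alpha_{\lceil m/2\rceil}$, so that $|\beta|\le4$. A token with deadline $i$ receives weight at least $2\alpha_i$, and tokens of the same element lie in different plans. Hence $e\notin\Pi$ is covered with weight at least $t_eu_e$ by Lemma 4.4(a). An element $e\in\Pi$ is covered with weight at least $2\alpha_{\lambda(e)}\ge u_e$. Lemma 2.2 now gives the ratio $1/4$.

In general, $\Phi(y)=(p-d)^Ty+\Phi_0(y)$, where $\Phi_0\ge0$ belongs to the instance in which $p$ is replaced by $d$. Let $\mathrm{OPT}_0$ be the optimum of that instance, and let $Q=\max_{x\in\mathcal X}(p-d)^Tx$. Then $\mathrm{OPT}\le Q+\mathrm{OPT}_0$. The greedy algorithm achieves value at least $Q$, and the algorithm above achieves at least $\mathrm{OPT}_0/4$. The better of the two achieves at least $\mathrm{OPT}/5$. □

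## 5 Conclusions and Future Research

Unless P = NP, the exact algorithm for two plans on one matroid extends neither to three plans nor to two matroids. With nonnegative profits, the approximation threshold is $4/5$ for three plans on a matroid. It is $1/k$ for any fixed number $k\ge2$ of bipartite matchings or branchings.

We have not determined the threshold for matroids with $k\ge4$, where a gap between $1/5$ and $4/5$ remains. Our lower bounds also use large budgets, and it would be interesting to know the thresholds for constant $\Gamma$.

## Appendix

**Proof of Lemma 4.4:**

We round a vertex along a forest, following [3, 14], and we use prices on this forest, as in market-based rounding [7]. To obtain (c), we perturb the demands so that the exceptional elements get distinct prices.

*Perturbation.* Let $\sigma_e<u_e/2$ be the largest weight of a plan that is small for $e$, or $0$ if there is none. Choose distinct odd primes $\ell_e$, $e\in E$, that divide no numerator or denominator of any $\alpha_j$. For a sufficiently large integer $\gamma\ge1$, choose integers $N_e$ with
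$$\bar u_e:=N_e/\ell_e^{\gamma}\in[u_e/2+\sigma_e,\ u_e],\qquad N_e\equiv1\ \Big(\mathrm{mod}\ \prod_f\ell_f\Big).$$
Polynomially many bits suffice. For a positive rational $x$, let $\nu(x)\in\mathbb Z^E$ list the exponents of the primes $\ell_e$ in $x$. Then $\nu(2)=\nu(\alpha_j)=0$ and $\nu(\bar u_e)=-\gamma\mathbf 1_e$, where $\mathbf 1_e$ is a unit vector.

*The linear program.* Set $a_{ej}=1$ if $j$ is large for $e$, and $a_{ej}=\alpha_j/\bar u_e$ otherwise. For $z^1,\dots,z^k$ in the base polytope of $M$, write $v_e=\sum_ja_{ej}z^j_e$. Consider
$$\max\ \sum_e\big((1-\xi)t_e+\xi v_e\big)\qquad\text{s.t.}\quad 0\le t_e\le1,\quad t_e\le v_e\quad\forall e\in E.$$
Here $\xi<1$ is a power of $1/2$, so small that every optimal vertex also maximizes $\sum_et_e$. The vertices have polynomial encoding length and do not depend on $\xi$, so polynomially many bits suffice again.

Compute an optimal vertex $(z,t)$ and optimal dual multipliers by the ellipsoid method. Then $t_e=\min(1,v_e)$. Since $\bar u_e\le u_e$, every tuple of bases satisfies $\min(1,v_e)\ge\min(1,\alpha(S_e)/u_e)$. Hence $\theta\sum_et_e\ge H(\alpha,\theta)$.

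We have $(1-\xi)\min(1,v)+\xi v=\min_{\pi\in[\xi,1]}(1-\pi+\pi v)$. Duality therefore gives rational prices $\pi_e\in[\xi,1]$ with two properties:

- $\pi_e\in\{\xi,1\}$ whenever $v_e\ne1$.
- Each $z^j$ is a maximum weight point of the base polytope for the weights $\omega_j(e)=\pi_ea_{ej}$.

Put $q_e=\pi_e/\bar u_e$. Then $\omega_j(e)=\pi_e$ if $j$ is large for $e$, and $\omega_j(e)=q_e\alpha_j$ otherwise.

*Blocks.* For each $j$, compute a maximal chain $\emptyset=T_0\subsetneq T_1\subsetneq\dots\subsetneq E$ of sets with $z^j(T_i)=r(T_i)$. The differences $T_i\setminus T_{i-1}$ with at least two elements are the *blocks* of plan $j$. We use the following standard facts on base polytopes [18].

The smallest face containing $z^j$ is the product of the base polytopes of the minors $(M|T_i)/T_{i-1}$. If $e$ and $f$ share a block, then $z^j$ can be moved in both directions along $\mathbf 1_e-\mathbf 1_f$. Consequently, the blocks partition the fractional coordinates of $z^j$, and $\omega_j$ has a constant value $\omega(K)>0$ on each block $K$. Moreover, if one element is prescribed in each block, then the face contains a base with all prescribed elements.

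Let $\mathcal G$ be the bipartite incidence graph between the elements and the blocks of all plans.

**Claim.** *$\mathcal G$ is a forest, and each of its trees contains at most one element with $v_e\ne1$.*

Otherwise, take a cycle or a path between two such elements, and orient it. For each block $K$ on it, with predecessor $e$ and successor $f$, add $\delta(\mathbf 1_f-\mathbf 1_e)/\omega(K)$ to the corresponding $z^j$. This raises $\pi_fv_f$ by $\delta$ and lowers $\pi_ev_e$ by $\delta$. The changes cancel except at the ends of a path, where $t_e=\min(1,v_e)$ is locally affine. Both signs of a small $\delta$ give feasible points. This contradicts the choice of a vertex and proves the claim.

*Choosing roots.* Define a graph $\mathcal K$ with vertices in $\mathbb Z^E$ and one edge for each $e\in E$, joining $\nu(\pi_e)$ to $\nu(q_e)=\nu(\pi_e)+\gamma\mathbf 1_e$. No two edges have the same coordinate direction, so $\mathcal K$ is a forest. Root its trees, using the vertex $0$ as a root if it occurs.

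For a block $K$ and $e\in K$, the vertex $\nu(\omega(K))$ is an end of the edge $e$. It equals $\nu(\pi_e)$ if the plan of $K$ is large for $e$, and $\nu(q_e)$ otherwise. Hence the elements of a tree $\mathcal T$ of $\mathcal G$ form a subtree of $\mathcal K$. Let $\tau$ be the vertex of this subtree that is nearest to the root. Root $\mathcal T$ at an element incident with $\tau$. If $\mathcal T$ contains an element with $v_e\neq1$, then $\nu(\pi_e)=0=\tau$, and we choose this element.

*Rounding.* Let $B_j$ be a base in the smallest face containing $z^j$ that contains the parent element of every block of plan $j$. Then $S_e$ contains every $j$ with $z^j_e>0$, except possibly the plan of the parent block of $e$. Define
$$\Pi=\{e:\alpha(S_e)<t_eu_e/2\},$$
so that (a) holds.

Let $e\in\Pi$. Then $S_e$ contains no large plan. If $S_e$ contained every $j$ with $z^j_e>0$, we would have $\alpha(S_e)\ge\bar u_ev_e\ge t_eu_e/2$. So $e$ has a parent block $K$ whose plan is missing from $S_e$. As $e$ is not a root, $v_e=1$. If the missing plan were small, we would have $\alpha(S_e)\ge\bar u_e-\sigma_e\ge u_e/2$. So it is large, and $\lambda(e)\ge1$. Its contribution to $v_e=1$ is fractional. Hence another plan $j(e)$ has $z_e^{j(e)}>0$. This plan lies in $S_e$ and is therefore small for $e$. This proves (b).

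The elements on the path in $\mathcal T$ from the root to $K$ connect $\tau$ with $\nu(\omega(K))=\nu(\pi_e)$ in $\mathcal K$ without using the edge $e$. Thus $\nu(q_e)$ is the end of $e$ that is farther from the root. Different edges of a rooted forest have different far ends. So the numbers $q_e$, $e\in\Pi$, are distinct. Order $\Pi$ by decreasing $q_e$.

Finally, let $f\prec e$ have the same level, and put $j=j(e)$. Plan $j$ is small for $f$ and for every $e'\in\Pi$ with $j(e')=j$. If such an $e'$ satisfies $e'\succeq e$, then $\omega_j(e')=q_{e'}\alpha_j<q_f\alpha_j=\omega_j(f)$. Since $B_j$ has maximum $\omega_j$-weight, $f$ is spanned by the elements of $B_j$ of weight at least $\omega_j(f)$. This proves (c). □

**Proof of Lemma 4.5:**

Let $\kappa=\lceil k/2\rceil$. Lowering all deadlines above $\kappa$ to $\kappa$ does not change the requirement, so we do this. For a set $A$ of tokens and $i\in[\kappa]$, let $F_i$ be the set of elements that have a token in $A$ with deadline at least $i$. Put $R_i=r(F_i)$.

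The set $I_m$ may receive exactly the tokens with deadline at least $\lceil m/2\rceil$. By the matroid partition theorem [18], the required partition exists, and can be found in polynomial time, if every $A$ satisfies
$$|A|\le\sum_{m=1}^kR_{\lceil m/2\rceil}. \tag{3}$$

Fix $A$, and let $P\subseteq\Pi$ consist of the elements whose special token lies in $A$. Call $e\in P$ *new* if it is not spanned by $F_\kappa$ together with the earlier elements of $P$ of the same level. Elements of $P$ of level at least $\kappa$ lie in $F_\kappa$ and are not new. The new elements of a level $i<\kappa$ lie in $F_i\supseteq F_\kappa$ and are independent in $M/F_\kappa$. Hence there are at most $R_i-R_\kappa$ of them.

We count the other tokens of $A$ plan by plan. Fix $j$ and put $F=F_{\min(j,\kappa)}$. Let $Y$ be the set of elements $e\in P$ with $j(e)=j$ that are not new. Let $Y_0$ be the set of elements $e$ for which $(e,j)$ is a nonspecial token in $A$. With $C=B_j\setminus Y$ we have $Y_0\subseteq F\cap C$.

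We show by induction along $\prec$ that $F\cup C$ spans $Y$. An element $e\in Y$ is spanned by $F_\kappa\subseteq F$ together with elements $f\prec e$ of its level. By Lemma 4.4(c), each such $f$ is spanned by $C$ and the elements of $Y$ that precede $e$. This completes the induction. Submodularity now gives
$$|Y|=r(B_j)-r(C)\le r(F\cup C)-r(C)\le r(F)-r(F\cap C)\le R_{\min(j,\kappa)}-|Y_0|.$$

Summing over all plans and adding the new elements, we obtain
$$|A|\le\sum_{j=1}^kR_{\min(j,\kappa)}+\sum_{i<\kappa}(R_i-R_\kappa)=2\sum_{i<\kappa}R_i+(k-2\kappa+2)R_\kappa=\sum_{m=1}^kR_{\lceil m/2\rceil}.$$
This is (3). □
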